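\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite,url}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{applem}{Lemma}[section]

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\proj}{\mathsf{P}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\dAMP}{\delta_{\mathrm{AMP}}}

\title{Round Complexity of Exact Recovery\\ with Column-Wise Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Column-wise multiprocessor approximate message passing (C-MP-AMP) lets
processors save rounds of communication by iterating locally. This paper
determines how many rounds no amount of local computation can save when the
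goal is exact recovery. An i.i.d.\ Gaussian matrix with $n$ rows is divided
among a fixed number $P\geq2$ of processors, each holding $\Theta(n)$ columns,
and the signal has i.i.d.\ entries. We show that ({\em i}) a protocol with
$B\leq n^2$ bits needs $\log^*(n^2/B)-O(1)$ rounds to recover a
finite-alphabet signal, and ({\em ii}) a protocol with $n^{2-\Omega(1)}$ bits
needs $\Omega(\log\log n)$ rounds to recover the support of a sparse signal
whose nonzero entries have a density and are bounded away from zero and
infinity. Both bounds hold even without noise. For noiseless measurements at
any rate above the threshold of Bayes-optimal AMP, C-MP-AMP followed by
clean-up rounds attains the first bound up to an additive constant, for all $B$
from order $n$ to $n^2$, and the second up to a constant factor, with
$O(n(\log\log n)^2)$ bits.
\end{abstract}

\section{Introduction}
\label{sec:intro}

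In a linear inverse problem, a signal $x\in\R^N$ is estimated from a matrix
$A\in\R^{n\times N}$ and the measurements $y=Ax+w$, where $w$ is noise. When
the columns of $A$ are features collected by $P$ different parties, the problem
takes the form
\begin{equation}
y=\sum_{p=1}^P A_px_p+w,
\label{eq:model}
\end{equation}
where $A_p\in\R^{n\times N_p}$ is known only to Processor $p$. To that
processor, the other terms of the sum are interference, and it must communicate
in order to remove them.

Ma, Lu, and Baron~\cite{MLB} adapted approximate message passing
(AMP)~\cite{DMM,BM} to this setting. Their algorithm, C-MP-AMP, runs any number
of local iterations between two rounds of communication. Extending the
finite-sample analysis in~\cite{RV}, they showed that its error after a fixed
number of iterations concentrates around a state evolution (SE) prediction. It
is natural to ask how many rounds could be saved by replacing the local
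iterations with arbitrary computation, and the transmitted vectors with much
longer messages.

Several lower bounds are known for related questions. Chen, Luo, and
Zhang~\cite{CLZ}, following Arjevani and Shamir~\cite{AS}, bounded the number
of rounds for feature-partitioned convex optimization, for algorithms whose
updates lie in prescribed linear spans. Celentano, Montanari, and
Wu~\cite{CMW} showed that SE limits all first-order methods with a fixed number
of iterations. Vempala, Wang, and Woodruff~\cite{VWW} bounded the number of
bits needed to solve worst-case linear systems whose equations are distributed.
For feature-distributed sparse regression, Chen and Zhang~\cite{CZ} recently
gave a lasso algorithm with $O(\log n)$ rounds and tight bounds on the total
number of bits. Their lower bounds concern bits under unrestricted interaction.
We know of no earlier lower bound for the Gaussian model~\eqref{eq:model} that
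applies to arbitrary protocols and forces the number of rounds to grow with
$n$.

Our goal is to find the number of rounds needed for exact recovery. With a
Gaussian matrix, no noise, and a measurement rate at which Bayes-optimal AMP
succeeds, we show that ({\em i}) recovering a finite-alphabet signal with $B$
bits takes $\log^*(n^2/B)\pm O(1)$ rounds, where $\log^*$ is the iterated
logarithm and $B$ ranges from order $n$ to $n^2$, and ({\em ii}) recovering the
support of a signal with continuous amplitudes, bounded away from zero and
infinity, takes $\Theta(\log\log n)$ rounds when $B=n^{c}$ for a fixed
$c\in(1,2)$. The lower bounds hold at every fixed measurement rate and for any
independent noise. They come from one converse, which says that the noiseless
SE, with its signal-to-noise ratio multiplied by a constant in each iteration,
limits every protocol. The converse is quantitative enough to follow the SE
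through a slowly growing number of iterations while the error tends to zero.

Row-wise partitioning has no such obstruction. Without noise, one full row of
$A$ and its measurement almost surely determine a finite-alphabet signal, so a
processor with unlimited computation needs no communication at all.

The proof borrows several tools. We split a posterior into product measures by
the Hubbard--Stratonovich transform, as in~\cite{BB} and in stochastic
localization~\cite{EM}. We track Gaussian approximations by the update rule of
expectation propagation~\cite{Minka}, and we use a pointwise form of the
comparison between internal and external information~\cite{BBCR}.
Lemma~\ref{lem:extract} is a two-source extraction bound in the spirit
of~\cite{CG}, and its proof draws many independent copies of the signal;
posterior replicas are used for a related information bound in~\cite{OAI}. For
the upper bounds, both $\log^*n$ iterations of message passing and clean-up on
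withheld data appear in the work of Hajek, Wu, and Xu~\cite{HWX} on community
detection. A tower-type trade-off between rounds and bits is known for sparse
set disjointness~\cite{ST}.

Section~\ref{sec:results} defines the protocols and states the results.
Section~\ref{sec:proofs} derives the lower bounds from Lemma~\ref{lem:main} and
proves the upper bounds. Section~\ref{sec:mainproof} proves
Lemma~\ref{lem:main}, using two Gaussian lemmas from the appendix.

\section{Column-Wise Protocols and Their Round Complexity}
\label{sec:results}

We make the following assumptions throughout. The integer $P\geq2$ and the
ratios $\delta_p=n/N_p\in(0,\infty)$ are fixed, and $\delta=n/N$. The entries
of $A$ are i.i.d.\ $\mc N(0,1/n)$. The entries of $x$ are i.i.d.\ from a law
$p_X$ on $[-b,b]$ that is not a point mass. The quantities $A$, $x$, and $w$
are independent. The letters $c$ and $C$ denote positive constants that depend
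only on $p_X$, $P$, and the $\delta_p$, and may change from line to line. We
write $A^*$ for the transpose and $\|\cdot\|$ for the Euclidean or operator
norm. Let $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$, and let $\log^*u$ be the
least $i\geq 0$ with $\tow(i)\geq u$.

\subsection{Review of C-MP-AMP}
\label{subsec:review}

Let $X\sim p_X$ and $Z\sim\mc N(0,1)$ be independent. Denote by
$\mmse(\Lambda)$ the minimum mean square error for estimating $X$ from
$\Lambda X+\sqrt\Lambda Z$. For a measurable map $\psi$ with finitely many
values, denote by $\err_\psi(\Lambda)$ the minimum probability of error for
guessing $\psi(X)$ from the same observation. Both functions are
non-increasing. Combining the posterior mean linearly with a second,
independent observation gives
\begin{equation}
\frac1{\mmse(\Lambda+\Delta)}\geq\frac1{\mmse(\Lambda)}+\Delta,
\qquad \Lambda,\Delta\geq0.
\label{eq:mmse}
\end{equation}

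With one inner iteration per round and denoisers $\eta_t$,
C-MP-AMP~\cite{MLB} starts from $x_p^0=0$ and $r_p^0=0$ and computes
\begin{equation}
z^t=y-\sum_u r_u^t,\quad
x_p^{t+1}=\eta_t(x_p^t+A_p^*z^t),\quad
r_p^{t+1}=A_px_p^{t+1}-\frac{z^t}{n}\sum_{i=1}^{N_p}\eta_t'([x_p^t+A_p^*z^t]_i).
\label{eq:amp}
\end{equation}
Only the vectors $r_p^t$ are transmitted, and the iterates are those of
centralized AMP. Let $w=0$, and let $\eta_t$ be the posterior mean of $X$ given
$X+\tau_tZ$, where
\begin{equation}
\tau_0^2=\delta^{-1}\E[X^2],\qquad
\tau_{t+1}^{-2}=\delta/\mmse(\tau_t^{-2}).
\label{eq:SE}
\end{equation}
Then $\|x^{t}-x\|^2/n\to\tau_t^2$ almost surely for each fixed
$t$~\cite[Theorem 1]{BM}. Define
\[
\dAMP=\sup_{\Lambda>0}\Lambda\,\mmse(\Lambda)\leq1 .
\]
Since $\tau_{t+1}^2\leq(\dAMP/\delta)\tau_t^2$, the SE tends to zero when
$\delta>\dAMP$.

\subsection{Column-Wise Protocols}

In a general protocol, Processor $p$ knows $A_p$, $y$, and a shared random
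string, and its computation is unrestricted. The fusion center forwards every
message to all processors. In a {\em round}, all processors send one message
simultaneously. We also consider schedules made of {\em turns}, in which one
processor speaks at a time in an arbitrary order that is fixed in advance. A
message may depend on everything its sender has seen. Messages are prefix-free
bit strings, and a protocol {\em has $B$ bits} if their total length never
exceeds $B$. After the last message, Processor $p$ outputs its estimate for
$x_p$. Any finite-precision version of C-MP-AMP is such a protocol, whatever
its denoisers, damping, and numbers of inner iterations.

Algorithm~\ref{alg} is our protocol for finite alphabets. Its small constants
$\vartheta$ and $\e_0$ are chosen in Section~\ref{subsec:upper}.

\begin{algorithm}
\caption{C-MP-AMP with clean-up rounds}
\label{alg}
\begin{algorithmic}
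\State On the first $\lceil(1-\vartheta)n\rceil$ rows, run a constant number
of rounds of \eqref{eq:amp} with quantized messages.
\State Round each entry of the result to the alphabet, and call the outcome
$\hat x$.
\For{$i=0,1,2,\ldots$}
\State Take a set $I$ of $\lceil\sqrt{\e_i}\,n\rceil$ unused rows.
\State Processor $p$ sends $\tilde r_p$, an unbiased random rounding of
$[A_p\hat x_p]_I$ to the grid $\sqrt{\e_i}\,\mathbb Z^{I}$.
\State The owner of column $j$ computes
$\tilde x_j=\hat x_j+\langle A_{I,j},\,y_I-\sum_u\tilde r_u\rangle/\|A_{I,j}\|^2$.
\State It replaces $\hat x_j$ by the alphabet point nearest to $\tilde x_j$.
\State Stop if $\e_i=(\log n)^{-3}$. Otherwise let
$\e_{i+1}=\max\{2^{-\e_i^{-1/3}},(\log n)^{-3}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantees and Lower Bounds}

\begin{thm}
\label{thm:finite}
Suppose that $p_X$ has finite support, and let $1\leq B\leq n^2$.
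\begin{enumerate}
\item[(a)] For any noise distribution, a protocol with $B$ bits that recovers
$x$ exactly with probability at least $0.01$ needs at least
\[
\log^*(n^2/B)-C\ \text{ rounds},\qquad\text{or}\qquad
(P-1)\log^*(n^2/B)-C\ \text{ turns}.
\]
\item[(b)] Let $\delta>\dAMP$ and $w\sim\mc N(0,\sigma^2\mathsf I)$ with
$0\leq\sigma\leq(\log n)^{-2}$. For large $n$, Algorithm~\ref{alg} recovers $x$
exactly with probability at least $0.99$, using at most $Cn$ bits and
$\log^*n+C$ rounds.
\item[(c)] Let $\delta>\dAMP$, $w=0$, and $B\geq Cn$. For large $n$, exact
recovery with probability at least $0.99$ is possible with $B$ bits in
$\log^*(n^2/B)+C$ rounds, and also in $(P-1)\log^*(n^2/B)+C$ turns.
\end{enumerate}
\end{thm}

\begin{thm}
\label{thm:support}
Suppose that $\Prob(X\neq0)=\rho\in(0,1)$ and that, given $X\neq0$, $X$ has a
density supported in $\{a\leq|u|\leq b\}$ for some $a>0$.
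\begin{enumerate}
\item[(a)] For any noise distribution and $1\leq B\leq n^2/3$, a protocol with
$B$ bits that recovers the support of $x$ exactly with probability at least
$0.01$ needs at least $c\log\log(n^2/B)-2$ rounds.
\item[(b)] Let $\delta>\dAMP$ and $w\sim\mc N(0,\sigma^2\mathsf I)$ with
$0\leq\sigma\leq(\log n)^{-2}$. For large $n$, the support can be recovered
exactly with probability at least $0.99$, using at most $Cn(\log\log n)^2$ bits
and $C\log\log n$ rounds.
\end{enumerate}
\end{thm}

Both lower bounds follow from the next theorem, whose recursion should be
compared with~\eqref{eq:SE}.

\begin{thm}
\label{thm:converse}
There is a constant $C_*$, depending only on $p_X$, $P$, and the $\delta_p$,
with the following property. Define
\begin{equation}
\Lambda_0=0,\qquad\Lambda_{i+1}=C_*/\mmse(\Lambda_i).
\label{eq:lowerSE}
\end{equation}
Let $D\geq1$ be an integer and $1\leq B\leq n^2$. Consider a protocol with $B$
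bits and either at most $D-2$ rounds or fewer than $(P-1)D$ turns, in which
Processor $p$ outputs guesses $\hat\psi_{p,i}$ of $\psi(x_{p,i})$, where $\psi$
takes finitely many values. Then for any noise distribution and every $p$,
\[
\Prob\left(\frac1{N_p}\sum_{i=1}^{N_p}
\mathbf 1\{\hat\psi_{p,i}\neq\psi(x_{p,i})\}<\err_\psi(\Lambda_D)-\e\right)
\leq\e,
\qquad\text{where}\quad
\e=\Lambda_{D+1}^{C_*}\left(\frac{B}{n^2}\right)^{C_*^{-D}}.
\]
\end{thm}

{\em Remark 1: Long messages and local computation save only $O(1)$ rounds.}
Algorithm~\ref{alg} uses $O(n)$ bits, matrix-vector products, and scalar
operations. Under the assumptions of Theorem~\ref{thm:finite}(b), unlimited
computation together with $n^2/\log n$ bits saves at most a constant number of
its rounds.

{\em Remark 2: Fresher messages save only a $1/P$ fraction of the
transmissions.} In the setting of Theorem~\ref{thm:finite}(c), simultaneous
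rounds use $P\log^*(n^2/B)+O(1)$ messages. Speaking in cyclic order reduces the
coefficient to $P-1$, and no other fixed order does better.

{\em Remark 3: Scope of the converse.} The constant $C_*$ is not sharp, so
Theorem~\ref{thm:converse} does not identify the best error for a fixed number
of rounds. It is informative only for $D=O(\log\log(n^2/B))$. We prove no upper
bound for $\delta\leq\dAMP$.

\section{Proofs of the Theorems}
\label{sec:proofs}

The lower bound introduces a genie that publishes side information in every
turn. This information turns the speaker's posterior into nearly a product
measure, whose variance follows an SE. The speaker's matrix maps the remaining
uncertainty to interference that stays nearly Gaussian even after its message
has been heard. That interference in turn limits the next speaker.

\subsection{Proof Notations}
\label{subsec:notation}

\begin{lem}
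\label{lem:turns}
A protocol with $R$ rounds can be run in $(P-1)R+1$ turns with the same number
of bits.
\end{lem}
\begin{proof}
Let the processors speak in cyclic order, each sending all messages that it can
compute and has not yet sent. Divide the turns into blocks of length $P-1$. We
claim that each speaker in block $i\leq R$ gets through round $i$. This is
clear for $i=1$. The processor absent from block $i$ opens block $i+1$. It has
heard rounds $1,\ldots,i$ from all the others, so it gets through round $i+1$.
After that everyone has sent rounds $1,\ldots,i$, so the later speakers in the
block also get through round $i+1$. The first turn of block $R+1$ completes the
protocol.
\end{proof}

It therefore suffices to prove Theorem~\ref{thm:converse} for turns. Append an
empty message from the processor whose output is being considered. The speakers
are then $p_1,\ldots,p_L$ with $L\leq(P-1)D$. Let $M_t$ be the $t$th message
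and $T_t=(M_1,\ldots,M_t)$. By conditioning on $w$ and on the random string, we
may assume that $w=0$ and that the protocol is deterministic. Write
\[
y_p=A_px_p,\qquad Y=(y_1,\ldots,y_P),\qquad y=\sum_py_p .
\]
We also condition each $x_p$ on
$|\,\|x_p\|^2/n-\E[X^2]/\delta_p|\leq n^{-1/4}$. The blocks remain independent,
and by Chebyshev's inequality all probabilities change by at most $Cn^{-1/2}$.
We may assume that $n$ is large, since otherwise $\e\geq1$.

Let $\phi_v$ be the density of $\mc N(0,v\mathsf I_n)$, and let $\proj_U$ and
$\proj_U^\perp$ be the projectors onto a subspace $U$ and its orthogonal
complement. The letter $f$ denotes a true conditional density. Densities of
$x_p$ are taken with respect to $p_X^{\otimes N_p}$. Densities of $Y$ given $y$
are taken with respect to Lebesgue measure on any $P-1$ of its blocks.

For $\alpha\geq n^{-1/2}$ we use three relations, each said to hold {\em with
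error $\alpha$}:
\begin{align*}
F\lesssim F'&\quad\text{if}\quad\Prob(F>e^{\alpha n}F')\leq\alpha
&&\text{(non-negative random variables)},\\
u\approx u'&\quad\text{if}\quad\Prob(\|u-u'\|>\alpha\sqrt n)\leq\alpha
&&\text{(random vectors)},\\
F\doteq F'&\quad\text{if}\quad\Prob(|F-F'|>\alpha)\leq\alpha
&&\text{(random scalars)}.
\end{align*}
In these relations, densities are evaluated at the realized values of their
arguments. Relations of the first kind can be chained and multiplied, and the
errors add.

\begin{lem}
\label{lem:rules}
Let $V$ and $S$ be random elements, and let $\tilde f(\cdot|S)$ be any
probability density, with respect to the same base measure as the conditional
density $f(\cdot|S)$ of $V$.
\begin{enumerate}
\item[(a)] $\tilde f(V|S)\lesssim f(V|S)$ with error $n^{-1/2}$. In particular,
$f(V|S')\lesssim f(V|S)$ if $S'$ is a function of $S$.
\item[(b)] If $f(V|S)\lesssim\tilde f(V|S)$ with error $\alpha$, then the same
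holds with error $2\alpha$ for the marginal densities of any component of $V$.
\item[(c)] If $f(V|S)\lesssim\tilde f(V|S)$ with error $\alpha$, and a set
$E(S)$ has $\tilde f(\cdot|S)$-measure at most $e^{-2\alpha n}$, then
$\Prob(V\in E(S))\leq2\alpha$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is Markov's inequality, because $\E[\tilde f/f]\leq1$ and
$e^{-\sqrt n}\leq n^{-1/2}$. For (b), factor both densities into a marginal and
a conditional, and apply (a) to the conditionals. For (c), the part of $E(S)$
on which $f\leq e^{\alpha n}\tilde f$ has probability at most
$e^{-\alpha n}\leq\alpha$.
\end{proof}

\subsection{Reference Constants and Side Information}
\label{subsec:genie}

An $m\times m'$ matrix with i.i.d.\ $\mc N(0,1/n)$ entries has largest singular
value at most $(\sqrt m+\sqrt{m'})/\sqrt n+u$ and, if $m\geq m'$, smallest
singular value at least $(\sqrt m-\sqrt{m'})/\sqrt n-u$. Each bound fails with
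probability at most $e^{-nu^2/2}$~\cite[Theorem II.13]{DS}. Let
$c_0=\max_p(2+\delta_p^{-1/2})^2$, so that $c_0\delta_p\geq1$ and
$\Prob(\|A_p\|^2>c_0)\leq e^{-n/2}$.

Each processor has two deterministic scalars $\lambda_p^t,v_p^t$ and two random
vectors $h_p^t\in\R^{N_p}$, $\nu_p^t\in\R^n$. Initially
$v_p^0=\E[X^2]/\delta_p$ and the other three are zero. In turn $t$ only the
quantities of the speaker $p=p_t$ change. Its scalars become
\begin{equation}
\lambda_p^t=\lambda_p^{t-1}+\Delta_t,\qquad
v_p^t=\frac{\mmse(\lambda_p^t)}{\delta_p},\qquad\text{where}\quad
\Delta_t=1+\frac{c_0}{\sum_{u\neq p}v_u^{t-1}}.
\label{eq:scalars}
\end{equation}
The reference density for $x_p$ is the product density
\[
q_p^t(u)\propto\exp\left(\langle h_p^t,u\rangle-\lambda_p^t\|u\|^2/2\right),
\]
and its mean is denoted by $\bar x_p^t$. The reference density for $Y$, on the
set $\sum_py_p=y$, is defined by
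\begin{equation}
\gamma_0(Y)\propto\prod_p\phi_{v_p^0}(y_p),\qquad
\gamma_t(Y)=\gamma_{t-1}(Y)\,
\frac{\phi_{v_p^t}(y_p-\nu_p^t)}{\gamma_{t-1,p}(y_p)}\quad\text{for }p=p_t,
\label{eq:gamma}
\end{equation}
where $\gamma_{t,p}$ is the marginal of $y_p$ under $\gamma_t$. The next lemma
holds however the vectors $\nu_p^t$ are chosen.

\begin{lem}
\label{lem:constants}
Let $C_*$ be large enough, and let $K=\Lambda_{D+1}$.
\begin{enumerate}
\item[(a)] For $t\leq L$ we have $\lambda_p^t\leq\Lambda_D$. The numbers $L+2$,
$\Delta_t$, $v_p^t$, and $1/v_p^t$ are at most $K$.
\item[(b)] $\gamma_{t,p}=\phi_{s_p^t}(\,\cdot-\mu_p^t)$, where $s_p^t$ is
deterministic and $\mu_p^t$ is a linear combination, with deterministic
coefficients, of $y$ and the vectors $\nu_u^i$ with $i\leq t$.
\item[(c)] For $p=p_t$, let $\kappa_t=1/s_p^{t-1}-1/v_p^{t-1}$. Then
$0\leq c_0\kappa_t\leq\Delta_t-1$ and $s_p^{t-1}\geq v_p^t$.
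\end{enumerate}
\end{lem}
\begin{proof}
Suppose that all the $\lambda$'s are at most $\Lambda_i$ after $(P-1)i$ turns.
Some processor $u$ is silent during the next $P-1$ turns, so in each of them
$\Delta_t\leq1+c_0\delta_u/\mmse(\Lambda_i)$. We also have
$\Lambda_i\leq1/\mmse(\Lambda_i)$ by~\eqref{eq:mmse}, and
$1\leq b^2/\mmse(\Lambda_i)$. Hence all the $\lambda$'s are at most
$\Lambda_{i+1}$ after these turns. The rest of (a) follows
from~\eqref{eq:lowerSE} and $\Lambda_{i+1}\geq C_*\Lambda_i$.

For (b) and (c), we show by induction that $\gamma_t$ is proportional to a
product of isotropic Gaussian factors, one for each $y_u$, whose variances
satisfy $v_u^t\leq\omega_u^t\leq\omega_u^{t-1}$, with $\omega_u^0=v_u^0$. Put
$\Omega_p^t=\sum_{u\neq p}\omega_u^t$. For such a product,
$1/s_p^t=1/\omega_p^t+1/\Omega_p^t$. The update~\eqref{eq:gamma} changes only
the factor of $p=p_t$, and gives
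\begin{equation}
\frac1{\omega_p^t}=\frac1{\omega_p^{t-1}}+\frac1{v_p^t}-\frac1{s_p^{t-1}}
=\frac1{v_p^t}-\frac1{\Omega_p^{t}}.
\label{eq:omega}
\end{equation}
If $t'$ is the previous turn of $p$, then~\eqref{eq:omega} at time $t'$ shows
that $\kappa_t=1/\Omega_p^{t-1}-1/\Omega_p^{t'}$. If there is no such turn, the
last term is absent. In both cases
$0\leq\kappa_t\leq1/\sum_{u\neq p}v_u^{t-1}$. By~\eqref{eq:mmse},
\[
1/v_p^t\geq1/v_p^{t-1}+\delta_p\Delta_t\geq1/v_p^{t-1}+\kappa_t=1/s_p^{t-1}.
\]
Now~\eqref{eq:omega} gives $v_p^t\leq\omega_p^t\leq\omega_p^{t-1}$. The centers
of the factors are updated linearly, which gives the claim about $\mu_p^t$.
\end{proof}

We can now define the genie. For $p=p_t$, let $d_t=\mu_p^{t-1}-\nu_p^{t-1}$. Let
$W_t=\Delta_t\mathsf I-\kappa_tA_p^*A_p$ if $\|A_p\|^2\leq c_0$, and
$W_t=\mathsf I$ otherwise. In both cases $W_t\succeq\mathsf I$. Using fresh
standard Gaussian vectors $g_t$ and $g_t'$, the genie publishes
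\begin{align}
h_p^t&=h_p^{t-1}+A_p^*\left(d_t/s_p^{t-1}+\kappa_t\nu_p^{t-1}\right)
+W_tx_p+W_t^{1/2}g_t,\label{eq:h}\\
\nu_p^t&=A_p\bar x_p^t+n^{-1/2}g_t'.\label{eq:nu}
\end{align}
Let $G_t$ consist of $y$ and the vectors published in the first $t$ turns, and
let $S_t=(G_t,T_t)$. The genie does not look at the messages, and the protocol
does not look at the published vectors. The Gaussian terms in~\eqref{eq:h}
and~\eqref{eq:nu}, together with the interference of the other processors in
$y$, ensure that all densities used below exist.

\subsection{Conditional Distribution Lemma}

\begin{lem}
\label{lem:cond}
Fix $p$ and $t$. Let $G^\circ=G_{t'}$, where $t'\leq t$ is the last turn of
$p$, and let $G^\circ$ be empty if $p$ has not yet spoken.
\begin{enumerate}
\item[(a)] Given $(Y,G_t)$, the pairs $(A_u,x_u)$ are independent, and the law
of $(A_p,x_p)$ depends only on $(y_p,G^\circ)$. The law of $(A_p,x_p)$ given
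$(Y,S_t)$ depends only on $(y_p,S_t)$.
\item[(b)] Let $U$ be the span of the vectors $y$ and $\nu_u^i$ that appear in
$G^\circ$, and let $d=\mu_p^t-\nu_p^t$. Given $G^\circ$, the law of $d$ is
invariant under the orthogonal maps that fix $U$ pointwise. Given
$(A_p,x_p,G^\circ)$, it is invariant under those that also fix $y_p$.
\end{enumerate}
\end{lem}
\begin{proof}
Given $Y$, the pairs are independent, the law of $(A_u,x_u)$ depends only on
$y_u$, and $y$ is fixed. The likelihood of the rest of $G_t$ is a product over
turns $i\leq t$, in which the $i$th factor involves only $(A_{p_i},x_{p_i})$
and $G_i$. The same is true for $S_t$, with $S_i$ in place of $G_i$. Bayes'
rule gives (a).

Multiplying $A$ and all the $g_i'$ on the left by one orthogonal matrix
preserves their law. It rotates $Y$, $y$, the $\nu$'s, and the $\mu$'s, and it
leaves the $h$'s unchanged. The conditional laws of $d$ given $G^\circ$ and
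given $(y_p,G^\circ)$ therefore have equivariant versions, obtained by
averaging over the orthogonal group. These are invariant under the maps that
fix the conditioning vectors. By (a), conditioning on $(A_p,x_p,G^\circ)$ gives
the same law for $d$ as conditioning on $(y_p,G^\circ)$.
\end{proof}

\subsection{Main Lemma}

A {\em test function} is a measurable map $\varphi:[-b,b]\times\R\to[-1,1]$
that is $1$-Lipschitz in its second argument.

\begin{lem}
\label{lem:main}
There is a constant $C_1\geq2$, independent of $C_*$, such that the following
holds with
\[
\alpha_{-1}=\max\{B/n^2,n^{-1/2}\},\qquad
\alpha_t=K^{C_1}\alpha_{t-1}^{1/C_1}.
\]
Let $0\leq t\leq L$, and let $p=p_t$, or let $p$ be arbitrary if $t=0$. With
error $\alpha_t$:
\begin{enumerate}
\item[(a)] If $t\geq1$, then $f(x_p|A_p,S_t)\lesssim q_p^t(x_p)$.
\item[(b)] For each fixed test function $\varphi$,
\[
\frac1{N_p}\sum_{i=1}^{N_p}\varphi(x_{p,i},h^t_{p,i})\doteq
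\E\left[\varphi\left(X,\lambda_p^tX+\sqrt{\lambda_p^t}Z\right)\right].
\]
Moreover, $\Prob(\|h_p^t\|>tn)\leq\alpha_t$.
\item[(c)] $f(Y|S_t)\lesssim\gamma_t(Y)$.
\end{enumerate}
\end{lem}

\subsection{Proof of Theorem~\ref{thm:converse}}

Let $p=p_L$. Its guesses are functions of $(A_p,S_L)$. Under $q_p^L$ the
coordinates are independent, and coordinate $i$ has the law of $X$ given
$\lambda_p^LX+(\lambda_p^L)^{1/2}Z=h^L_{p,i}$. Let $\varphi(h^L_{p,i})$ be the
minimum error probability for guessing $\psi(X)$ under this law. The derivative
in $h$ of a posterior probability is the covariance of an indicator with $X$,
so $\varphi$ is $b$-Lipschitz. By Lemma~\ref{lem:main}(b), with probability at
least $1-\alpha_L$,
\[
\frac1{N_p}\sum_i\varphi(h^L_{p,i})\geq\err_\psi(\lambda_p^L)-C\alpha_L
\geq\err_\psi(\Lambda_D)-C\alpha_L .
\]
By Hoeffding's inequality, the set of signals for which the fraction of wrong
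guesses is smaller than this average by more than $C\sqrt{\alpha_L}$ has
$q_p^L$-measure at most $e^{-2\alpha_Ln}$. By Lemmas~\ref{lem:main}(a)
and~\ref{lem:rules}(c), $x_p$ lies in this set with probability at most
$2\alpha_L$. Hence the conclusion holds with $C\sqrt{\alpha_L}$ in place of
$\e$. Finally, $\alpha_{-1}\leq(B/n^2)^{1/4}$ and $L+1\leq PD$, so
\[
\alpha_L\leq K^{2C_1}(B/n^2)^{C_1^{-PD}/4}.
\]
This gives $C\sqrt{\alpha_L}\leq\e$ when $C_*$ is large. \qed

\subsection{Proof of the Lower Bounds in Theorems~\ref{thm:finite}
and~\ref{thm:support}}

Take $\psi(u)=u$ on the alphabet for Theorem~\ref{thm:finite}, and
$\psi(u)=\mathbf 1\{u\neq0\}$ for Theorem~\ref{thm:support}. When $|Z|\leq1$,
the posterior of $X$ is at least $e^{-C(1+\Lambda)}$ times its prior. Therefore
\[
\min\{\mmse(\Lambda),\err_\psi(\Lambda)\}\geq e^{-C(1+\Lambda)}.
\]
By Theorem~\ref{thm:converse}, the success probability is below $0.01$ whenever
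$\e<\min\{0.01,\err_\psi(\Lambda_D)\}$. This holds if
\begin{equation}
\log(n^2/B)\geq C\,C_*^{D}\Lambda_{D+1}.
\label{eq:fail}
\end{equation}

We have $\Lambda_{i+1}\leq e^{C(1+\Lambda_i)}$. For a large constant $C'$, the
numbers $a_i=C'(C'+\Lambda_i)$ thus satisfy $a_{i+1}\leq2^{a_i}$, and so
$\Lambda_i\leq\tow(i+C)$. Hence~\eqref{eq:fail} holds once
$\log^*(n^2/B)\geq D+C$. Taking $D=R+2$ for a protocol with $R$ rounds, or
$D=\lfloor L'/(P-1)\rfloor+1$ for one with $L'$ turns, proves
Theorem~\ref{thm:finite}(a).

Wu and Verd\'u~\cite{WV} showed that $\Lambda\,\mmse(\Lambda)\to\rho$ as
$\Lambda\to\infty$ if $p_X$ is a mixture of a discrete law with weight $1-\rho$
and an absolutely continuous law with weight $\rho$. In the setting of
Theorem~\ref{thm:support}, it follows that $\dAMP\geq\rho$ and
$\mmse(\Lambda)\geq c/(1+\Lambda)$. Thus $\Lambda_i\leq C^i$,
and~\eqref{eq:fail} holds once $\log(n^2/B)\geq C^D$. Taking $D=R+2$ proves
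Theorem~\ref{thm:support}(a). \qed

\subsection{Proof of the Upper Bounds in Theorems~\ref{thm:finite}
and~\ref{thm:support}}
\label{subsec:upper}

We return to the original model~\eqref{eq:model}. A vector in $\R^m$ with norm
$O(\sqrt m)$, rounded to a grid of spacing $u\leq1$, can be encoded in
$O(m\log(2/u))$ bits. The protocols abort if they would exceed their budget,
which has probability $o(1)$.

{\em Initialization.} Choose $\vartheta>0$ with $(1-\vartheta)\delta>\dAMP$,
and let $A'$ and $y'$ consist of the first $\lceil(1-\vartheta)n\rceil$ rows.
Run~\eqref{eq:amp} on these rows, rescaled to the usual normalization. By
Section~\ref{subsec:review}, without noise or quantization a constant number of
rounds makes the normalized squared error smaller than any prescribed constant.
The denoisers and their first two derivatives are bounded. So when
$\|A\|\leq C$, the messages have norm $O(\sqrt n)$, and on such vectors one
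iteration is Lipschitz with a constant independent of $n$. Quantizing with
spacing $u$ and adding noise therefore changes the output by
$O(u\sqrt n+\|w\|)$. Rounding to a finite alphabet at most doubles the error.
Hence, for any fixed $\e_0>0$, we obtain $\|\hat x-x\|^2\leq\e_0n$ with
probability $1-o(1)$, using $O(1)$ rounds and $O(n)$ bits.

{\em One clean-up round.} Suppose that $\|\hat x-x\|^2\leq\e_in$ with
$(\log n)^{-3}\leq\e_i\leq1$, and compute $\tilde x$ as in
Algorithm~\ref{alg}. Condition on $x$ and on the earlier rounds, which are
independent of the rows in $I$. With probability $1-O(e^{-|I|})$ the
transmitted vectors have norm $O(\sqrt{|I|})$, and the round costs
$O(n\sqrt{\e_i}\log(2/\e_i))$ bits. If $\chi$ is the sum of the rounding
errors, then
\[
\tilde x_j-x_j=\frac{1}{\|A_{I,j}\|^2}\Big\langle A_{I,j},\
\sum_{k\neq j}A_{I,k}(x_k-\hat x_k)+w_I\Big\rangle
-\frac{\langle A_{I,j},\chi\rangle}{\|A_{I,j}\|^2}.
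\]
Given $A_{I,j}$, the first term is a centered Gaussian with variance at most
$2\e_i/\|A_{I,j}\|^2$. Given $A$, the second is a sum of independent, centered,
bounded terms, and is sub-Gaussian with variance factor at most
$P\e_i/\|A_{I,j}\|^2$. Also, $\|A_{I,j}\|^2\geq\sqrt{\e_i}/2$ except with
probability $e^{-c|I|}$. Let $a$ be the minimum distance between alphabet
points, or the minimum amplitude in Theorem~\ref{thm:support}. Then
\begin{equation}
\Prob(|\tilde x_j-x_j|\geq a/2)\leq5\exp(-c/\sqrt{\e_i}).
\label{eq:cleanup}
\end{equation}
In both protocols below, $\e_i$ decreases at least geometrically until its last
value. So for small $\e_0$ and large $n$, all the sets $I$ together use fewer
than $\vartheta n/2$ rows.

{\em Proof of Theorem~\ref{thm:finite}(b).} By~\eqref{eq:cleanup} and Markov's
inequality, the new estimate has squared error at most $\e_{i+1}n$, except with
probability $C\,2^{\e_i^{-1/3}}\exp(-c\e_i^{-1/2})$. These probabilities sum to
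less than $0.001$ when $\e_0$ is small. In the last round
$\e_i=(\log n)^{-3}$, and a union bound in~\eqref{eq:cleanup} gives exact
recovery with probability $1-o(1)$. The bit costs sum to $O(n)$. Until the last
value is reached, $a_i=\e_i^{-1/3}/6$ satisfies
$a_{i+1}=2^{2a_i}/6\geq2^{a_i}$. Therefore
\begin{equation}
1/\e_i\geq\min\{\tow(i),(\log n)^3\},
\label{eq:tower}
\end{equation}
which bounds the number of rounds. \qed

{\em Proof of Theorem~\ref{thm:finite}(c).} At stage $i$ the protocol can
instead finish in one round, as follows. The error $x-\hat x$ belongs to the
set $\mc C$ of vectors that have squared norm at most $\e_in$ and whose entries
are differences of alphabet points. Such vectors have at most $\e_in/a^2$
nonzero entries, so $|\mc C|\leq2^{C'\sqrt{\e_i}n}$ for a constant $C'$. Take
one unused row $r$ of $A$. Each processor sends its part of $r$ and its term of
$\langle r,\hat x\rangle$, to accuracy $u=2^{-(C'+1)\sqrt{\e_i}n}$. This costs
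at most $C''\sqrt{\e_i}n^2$ bits.

For every $\zeta\in\mc C$, all processors can now evaluate
$\langle r,x-\hat x-\zeta\rangle$ to within $O(nu)$. This number is zero for
$\zeta=x-\hat x$, and is Gaussian with variance at least $a^2/n$ otherwise. The
error vector is thus identified, except with probability
$O(|\mc C|n^{3/2}u)=o(1)$.

Run Algorithm~\ref{alg} until it stops or until $C''\sqrt{\e_i}n^2\leq B/2$,
and in the latter case finish as above. By~\eqref{eq:tower}, one of the two
happens by stage $\log^*((2C''n^2/B)^2)\leq\log^*(n^2/B)+C$. The other rounds
cost at most $B/2$ bits if $B\geq Cn$. Lemma~\ref{lem:turns} gives the
statement about turns. \qed

{\em Proof of Theorem~\ref{thm:support}(b).} Let $J^*$ be the support of $x$.
With probability $1-o(1)$ it has size $\rho N+o(n)$, and
$\rho\leq\dAMP<(1-\vartheta)\delta$. Apply the singular value bounds
of~\cite{DS} to $A'_{J^*\cup F}$, with a union bound over the $e^{O(\e_0n)}$
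sets $F$ of size at most $\e_0^2n$. For small $\e_0$, with probability
$1-o(1)$, we obtain $\|A'\|\leq C_2$, and every $A'_J$ with
$|J\setminus J^*|\leq\e_0^2n$ has full column rank and smallest singular value
at least $c_2$. The constants $c_2$ and $C_2$ do not depend on $\e_0$.

Use the values $\e_i=2^{-i}\e_0$ for as long as they are at least
$(\log n)^{-3}$. Stage $i$ starts with $\|\hat x-x\|^2\leq\e_in$. It runs one
clean-up round and sets $J=\{j:|\tilde x_j|\geq a/2\}$.
By~\eqref{eq:cleanup}, $|J\triangle J^*|\leq\e_i^2n$ except with probability
$C\e_i^{-2}\exp(-c/\sqrt{\e_i})$. These probabilities sum to less than $0.001$
for small $\e_0$. The stage then sets $\hat x$ to zero outside $J$ and takes
$k$ gradient steps
\[
\hat x_J\leftarrow\hat x_J+C_2^{-2}(A_J')^*(y'-A_J'\hat x_J).
\]
Each step is one round, with messages quantized to spacing $\e_i$. Since
$\|x_{J^c}\|\leq b\e_i\sqrt n$, and $\|w\|\leq2\sigma\sqrt n$ with probability
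$1-o(1)$, the result satisfies
\[
\|\hat x-x\|\leq(1-c_2^2/C_2^2)^k\sqrt{\e_in}+C(\e_i+\sigma)\sqrt n .
\]
This is at most $\sqrt{\e_in/2}$ for a constant $k$, small $\e_0$, and large
$n$. There are $O(\log\log n)$ stages, and each round costs $O(n\log\log n)$
bits. In the last stage $\e_i<2(\log n)^{-3}$, so~\eqref{eq:cleanup} gives
$J=J^*$ with probability $1-o(1)$. \qed

\section{Proof of Lemma~\ref{lem:main}}
\label{sec:mainproof}

We use induction on $t$. While proving the statements for time $t$, call a
number {\em negligible} if it is at most $K^C\alpha_{t-1}^{1/C}$, where $C$
does not depend on $t$, $C_*$, or $C_1$. All the relations $\lesssim$,
$\approx$, and $\doteq$ below have negligible error. An event is {\em likely}
if its complement has negligible probability. Multiplying by a power of $K$ or
taking a fixed root preserves negligibility, and we perform only a bounded
number of such operations. At the end, $C_1$ is chosen larger than the
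resulting constant $C$. There is nothing to prove if $\alpha_t\geq1$. So we may
assume that each negligible number, including $n^{-1/2}$, is smaller than any
fixed power of $1/K$ that we require.

\subsection{Step 1: Showing that the lemma holds for $t=0$.}

Part (b) follows from Chebyshev's inequality. Given $x_p$, the vector $y_p$ is
a centered isotropic Gaussian whose variance is within $n^{-1/4}$ of $v_p^0$.
Hence $f(y_p)\leq e^{Cn}$ everywhere, and
$f(y_p)\leq e^{Cn^{3/4}}\phi_{v_p^0}(y_p)$ when $\|y_p\|\leq C\sqrt n$. In
particular,
\begin{equation}
f(y_p)\lesssim\phi_{v_p^0}(y_p).
\label{eq:base}
\end{equation}
Lemma~\ref{lem:rules}(a) gives $\phi_{\sum_pv_p^0}(y)\lesssim f(y)$. Therefore
$f(Y|y)=\prod_pf(y_p)/f(y)\lesssim\gamma_0(Y)$, which is (c).

\subsection{Step 2: Bounding the speaker's posterior given the side
information.}

Let $t\geq1$ and $p=p_t$. We drop indices as follows. The symbols
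$h,\lambda,\nu,v,q,s$ refer to Processor $p$ at time $t-1$, and
$h',\lambda',\nu',v',q'$ to the same processor at time $t$. We write
$d,\kappa,\Delta,W$ for $d_t,\kappa_t,\Delta_t,W_t$, and $G,T,S$ for
$G_{t-1},T_{t-1},S_{t-1}$. Let $G^\circ$ and $U$ be as in Lemma~\ref{lem:cond}
at time $t-1$, and let $\xi=y_p-\nu$. Note that $h$, $\nu$, and $q$ are
determined by $G^\circ$, that $\nu\in U$, and that $\dim U<K$. By
Lemma~\ref{lem:constants}, $1/K\leq s\leq v\leq C$ and $\kappa\leq K$.

The inductive hypothesis and Lemma~\ref{lem:rules}(a,b) give
\begin{equation}
f(x_p|A_p,G^\circ)\lesssim q(x_p),\qquad
f(y_p|G^\circ)\lesssim\phi_v(\xi),\qquad
f(y_p|G)\lesssim\phi_s(\xi-d).
\label{eq:hyp}
\end{equation}
If $p$ has not spoken before, the first relation holds because $f(x_p)\leq2$
and $q=1$, and the second is~\eqref{eq:base}. Lemma~\ref{lem:rules}(c) and
$\chi^2$ tail bounds now give
\[
\|\xi\|^2/n\doteq v,\qquad\proj_U\xi\approx0,\qquad
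\|\xi-d\|^2/n\doteq s,\qquad\proj_{U+\R d}(\xi-d)\approx0 .
\]
It follows that
\begin{equation}
\proj_Ud\approx0,\qquad\|d\|^2/n\doteq v-s,\qquad
\langle d,\xi\rangle/n\doteq v-s .
\label{eq:geometry}
\end{equation}

Define a probability density $\pi$, determined by $(A_p,G)$, by
\[
\pi(u)=\frac{q(u)}{\mc Z}\,\frac{\phi_s(A_pu-\nu-d)}{\phi_v(A_pu-\nu)},
\]
where $\mc Z=\mc Z(A_p,G)$ is the normalizing constant. We claim that
\begin{equation}
f(x_p|A_p,G)\lesssim\pi(x_p).
\label{eq:pi}
\end{equation}
Let $\ell=f(G|A_p,G^\circ)/f(G|G^\circ)$, where the densities are those of the
entries of $G$ that are not in $G^\circ$. By Lemma~\ref{lem:cond}(a), Bayes'
rule, \eqref{eq:hyp}, and Lemma~\ref{lem:rules}(a),
\[
f(x_p|A_p,G)=f(x_p|A_p,G^\circ)\,\frac{f(y_p|G)}{f(y_p|G^\circ)}\,\frac1\ell
\lesssim q(x_p)\frac{\phi_s(\xi-d)}{\phi_v(\xi)}\,\frac1\ell
=\pi(x_p)\frac{\mc Z}{\ell}.
\]
It remains to show that $\mc Z\lesssim\ell$.

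Let $\mc E$ be the event, determined by $G$, that $\|\nu\|\leq C\sqrt n$ and
that both $\|\proj_Ud\|/\sqrt n$ and
$|\,\|\proj_U^\perp d\|/\sqrt n-\sqrt{v-s}\,|$ are below a negligible
threshold. By~\eqref{eq:nu} and~\eqref{eq:geometry}, we can choose the
threshold so that $\mc E$ is likely. Lemmas~\ref{lem:cond}(b)
and~\ref{lem:rotate} provide a standard Gaussian vector $g$, independent of
$G^\circ$, and a negligible $\beta$ such that, on $\mc E$,
\[
\Prob\left(\|d-\sqrt{v-s}\,g\|\leq\beta\sqrt n\ \middle|\ G\right)\geq1/2 .
\]
Consequently, for every $\zeta$ with $\|\zeta\|\leq C\sqrt n$,
\begin{equation}
\E\left[\mathbf 1_{\mc E}\,\phi_s(\zeta-d)\,\middle|\,G^\circ\right]
\leq2e^{CK\beta n}\,\E\left[\phi_s(\zeta-\sqrt{v-s}\,g)\right]
=2e^{CK\beta n}\phi_v(\zeta).
\label{eq:conv}
\end{equation}
The expectation of
$\mathbf 1_{\mc E}\mathbf 1\{\|A_p\|^2\leq c_0\}\mc Z/\ell$ is at most the
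expectation of $\mathbf 1_{\mc E}\mathbf 1\{\|A_p\|^2\leq c_0\}\mc Z$ under the
law in which $A_p$ and $G$ are drawn independently given $G^\circ$. Under that
law we may integrate over $G$ first and apply~\eqref{eq:conv} with
$\zeta=A_pu-\nu$. The result is at most $2e^{CK\beta n}$. Markov's inequality
gives $\mc Z\lesssim\ell$, which proves~\eqref{eq:pi}.

\subsection{Step 3: Showing that part (a) holds.}

We first account for the earlier messages. For $i<t$, let
\[
a_i=\Prob(M_i|T_{i-1},Y,G),\qquad\bar a_i=\Prob(M_i|T_{i-1},G).
\]
Let $a_+$ and $\bar a_+$ be the products of these numbers over the turns of
$p$, and let $a_-$ and $\bar a_-$ be the products over the other turns. For
fixed $y$, the set of matrices that produce a given $T_i$ is a product of sets,
one for each processor. The pairs $(A_u,x_u)$ are independent given $(Y,G)$, so
$\Prob(T|A_p,x_p,Y,G)=a_-$. Three applications of Lemma~\ref{lem:rules}(a) give
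\[
\Prob(T|A_p,x_p,G)\lesssim a_-,\qquad
\bar a_-\lesssim\Prob(T|A_p,G),\qquad
a_-\bar a_+\lesssim a_-a_+ .
\]
For the second relation, use the law on transcripts in which $p$ follows the
protocol and the other messages are drawn according to the $\bar a_i$. For the
third, draw the messages of $p$ according to the $\bar a_i$ and the others
according to the $a_i$, and note that $\Prob(T|Y,G)=a_-a_+$. Hence
\[
\frac{f(x_p|A_p,S)}{f(x_p|A_p,G)}
=\frac{\Prob(T|A_p,x_p,G)}{\Prob(T|A_p,G)}
\lesssim\frac{a_-}{\bar a_-}
\lesssim\frac{a_-a_+}{\bar a_-\bar a_+}
=\frac{f(Y|S)}{f(Y|G)}\lesssim1 .
\]
The last step holds because $f(Y|S)\lesssim\gamma_{t-1}(Y)\lesssim f(Y|G)$, by
the inductive hypothesis and Lemma~\ref{lem:rules}(a). Together
with~\eqref{eq:pi}, this gives $f(x_p|A_p,S)\lesssim\pi(x_p)$.

Next we add $h'$. Let $\mc L(h'|u)$ be its conditional density
in~\eqref{eq:h} when $x_p=u$, and put $r=A_p^*(d/s+\kappa\nu)$. As functions of
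$u$,
\begin{align*}
\pi(u)&\propto\exp\left(\langle h+r,u\rangle-\lambda\|u\|^2/2
-\kappa\|A_pu\|^2/2\right),\\
\mc L(h'|u)&\propto\exp\left(\langle h'-h-r,u\rangle-u^*Wu/2\right).
\end{align*}
On the likely event $\|A_p\|^2\leq c_0$ we have
$\kappa A_p^*A_p+W=\Delta\mathsf I$, so their product is proportional to
$q'(u)$. Applying Lemma~\ref{lem:rules}(a) to the denominator below, we obtain
\[
f(x_p|A_p,S,h')=\frac{f(x_p|A_p,S)\,\mc L(h'|x_p)}{f(h'|A_p,S)}
\lesssim\frac{\pi(x_p)\,\mc L(h'|x_p)}
{\int\pi(u)\,\mc L(h'|u)\,p_X^{\otimes N_p}(du)}\lesssim q'(x_p).
\]
Given $(A_p,S,h')$, the pair $(M_t,\nu')$ is independent of $x_p$. The left
side therefore equals $f(x_p|A_p,S_t)$, which proves (a).

\subsection{Step 4: Showing that part (b) holds.}

Let $U'=U+\R y_p=U+\R\xi$ and $\tilde d=d-\kappa s\xi$. Since
$\kappa s=1-s/v$, the relations in~\eqref{eq:geometry} give
\[
\proj_U\tilde d\approx0,\qquad\langle\tilde d,\xi\rangle/n\doteq0,\qquad
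\|\tilde d\|^2/n\doteq\kappa s^2 .
\]
We have $\proj_U\xi\approx0$ and $\|\xi\|^2/n\doteq v\geq1/K$, so
$\proj_{U'}\tilde d\approx0$. That is, $\tilde d\approx\proj_{U'}^\perp d$.
Apply Lemma~\ref{lem:rotate} to $U'$ and
$\mathscr F=\sigma(A_p,x_p,G^\circ)$, which Lemma~\ref{lem:cond}(b) permits. It
gives a standard Gaussian vector $g$, independent of $\mathscr F$, such that
$d/s\approx\kappa\xi+\sqrt\kappa\,g$. Substituting into~\eqref{eq:h} and using
$\xi+\nu=A_px_p$,
\[
h'\approx h+\Delta x_p+\left(\sqrt\kappa A_p^*g+W^{1/2}g_t\right).
\]
The vector $g_t$ is independent of $(\mathscr F,g)$. So given $\mathscr F$, on
the event $\|A_p\|^2\leq c_0$, the term in parentheses has law
$\mc N(0,\Delta\mathsf I)$. For a test function $\varphi$, the Lipschitz
property and Chebyshev's inequality give
\[
\frac1{N_p}\sum_i\varphi(x_{p,i},h_i')\doteq
\frac1{N_p}\sum_i\tilde\varphi(x_{p,i},h_i),\qquad
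\tilde\varphi(u,\zeta):=\E\left[\varphi(u,\zeta+\Delta u+\sqrt\Delta Z)\right].
\]
Now $\tilde\varphi$ is also a test function. The inductive hypothesis applied
to $\tilde\varphi$ proves the first claim of (b), because
$\lambda'=\lambda+\Delta$. The second follows because
$\|h'-h\|\leq CK\sqrt n\leq n$ is likely.

\subsection{Step 5: Showing that part (c) holds.}

The main task is to prove that
\begin{equation}
f(y_p|S_t)\lesssim\phi_{v'}(y_p-\nu').
\label{eq:newmarginal}
\end{equation}
The variance of coordinate $i$ under $q'$ is a bounded function of $h_i'$. Its
derivative is a third central moment, and is also bounded. By (b), the sum of
these variances divided by $n$ is $\doteq v'$. Let $\beta\geq\alpha_{t-1}$ be a
negligible number that bounds the errors in this relation and in (a), and let
$k=\lceil2\sqrt\beta\,n\rceil$. For $\theta>0$ to be chosen, define
\[
E(S_t)=\left\{\zeta\in\R^n:\ f(\zeta|S_t)>e^{\theta n}\phi_{v'}(\zeta-\nu')
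\right\},
\]
where $f(\cdot|S_t)$ is the conditional density of $y_p$. This set has measure
at most $e^{-\theta n}$ under $\mc N(\nu',v'\mathsf I)$.

Say that a matrix is {\em bad for $S_t$} if it is bad in the sense of
Lemma~\ref{lem:extract}, applied to the measure with density $q'$, the center
$\nu'$, the variance $v'$, and the set $E(S_t)$. The first two conditions in
that definition are likely to hold for $A_p$, by~\eqref{eq:nu}. If they hold
and $A_p$ is not bad, then $\{u:A_pu\in E(S_t)\}$ has $q'$-measure less than
$e^{-k}\leq e^{-2\beta n}$. By (a) and Lemma~\ref{lem:rules}(c), the event that
$y_p\in E(S_t)$ while $A_p$ is not bad therefore has negligible probability.

To bound the probability that $A_p$ is bad, we integrate over all possible
values of $S_t$. Given $A_p$, the density of $y$ is at most $e^{Cn}$, because
$y$ contains an independent term $y_u$ with $u\neq p$. Given $A$, $x$, and the
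past, each vector published in~\eqref{eq:h} has density at most $1$, and each
one in~\eqref{eq:nu} has density at most $n^{n/2}$. So the density of $G_t$
given $A_p$ is at most $e^{CKn\log n}$. By (b) and~\eqref{eq:nu}, it is likely
that all entries of $G_t$ lie in $[-Kn,Kn]$, and this cube has volume at most
$e^{CKn\log n}$. For each $y$ there are at most $2^B$ values of $T_t$. Apply
Lemma~\ref{lem:extract} to each fixed value of $S_t$ that satisfies its
variance condition, which is likely to hold. Up to a negligible term,
\[
\Prob(A_p\text{ is bad for }S_t)\leq
\exp\left\{B+CKn\log n-kn\left(\theta-CK^2\sqrt{k/n}\right)\right\}.
\]
The right side equals $e^{-n}$ for
\[
\theta=CK^2\sqrt{k/n}+\frac{B+CKn\log n+n}{kn}.
\]
Since $\beta\geq\max\{B/n^2,n^{-1/2}\}$, the last fraction is at most
$CK\sqrt\beta$. Thus $\theta$ is negligible, and~\eqref{eq:newmarginal}
follows.

Finally, everything added in turn $t$ is generated from $(A_p,x_p)$, $S$, and
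fresh randomness. By Lemma~\ref{lem:cond}(a), it is independent of $Y$ given
$(y_p,S)$. Hence
\[
f(Y|S_t)=f(Y|S)\,\frac{f(y_p|S_t)}{f(y_p|S)}
\lesssim\gamma_{t-1}(Y)\,\frac{\phi_{v'}(y_p-\nu')}{\gamma_{t-1,p}(y_p)}
=\gamma_t(Y),
\]
by the inductive hypothesis, \eqref{eq:newmarginal}, and
Lemma~\ref{lem:rules}(a). This proves (c) and completes the induction. \qed

\appendix
\section{Gaussian Lemmas}

\begin{applem}
\label{lem:rotate}
Let $\mathscr F$ be a sigma algebra, and let $U\subset\R^n$ be an
$\mathscr F$-measurable subspace of dimension at most $k$, where $1\leq k<n$.
Suppose that the law of a random vector $d$ given $\mathscr F$ is invariant
under the orthogonal maps that fix $U$ pointwise. Let $\beta=(4k/n)^{1/3}$.
Using fresh randomness, one can construct $g\sim\mc N(0,\mathsf I_n)$,
independent of $\mathscr F$, such that
\[
\left\|\proj_U^\perp d-\|\proj_U^\perp d\|\,g/\sqrt n\right\|\leq\beta\|d\|
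\]
holds with probability at least $1-\beta$ over the fresh randomness alone.
\end{applem}
\begin{proof}
Let $\hat d$ be the direction of $\proj_U^\perp d$, or a fresh uniform unit
vector in $U^\perp$ if $\proj_U^\perp d=0$. Given $\mathscr F$, it is uniform
on the unit sphere of $U^\perp$. Take a fresh $g_0\sim\mc N(0,\mathsf I_n)$ and
let $g=\|\proj_U^\perp g_0\|\hat d+\proj_Ug_0$. Then $g$ is standard Gaussian
given $\mathscr F$, and
\[
\E_{g_0}\|g/\sqrt n-\hat d\|^2
\leq\E_{g_0}\left(\|\proj_U^\perp g_0\|^2/n-1\right)^2+k/n\leq4k/n .
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{applem}
\label{lem:extract}
There is a constant $C$ with the following property. Let $K\geq1$ and
$v\in[1/K,K]$, and let $k\geq1$ be an integer with $CK\sqrt{k/n}\leq1$. Let $Q$
be a product probability measure on $[-b,b]^{N_p}$ whose mean $\bar x$ and
variance satisfy
\[
\left|\frac1n\int\|u-\bar x\|^2Q(du)-v\right|\leq\sqrt{k/n}.
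\]
Let $\nu\in\R^n$, and let $E\subset\R^n$ have measure at most $e^{-\theta n}$
under $\mc N(\nu,v\mathsf I)$. Call a matrix $\tilde A\in\R^{n\times N_p}$
\emph{bad} if
\[
\|\tilde A\|^2\leq c_0,\qquad\|\tilde A\bar x-\nu\|\leq2,\qquad
Q\{u:\tilde Au\in E\}\geq e^{-k}.
\]
If $\tilde A$ has i.i.d.\ $\mc N(0,1/n)$ entries, then
\[
\Prob(\tilde A\text{ is bad})\leq
\exp\left\{-kn\left(\theta-CK^2\sqrt{k/n}\right)\right\}.
\]
\end{applem}
\begin{proof}
Draw $u^1,\ldots,u^k$ i.i.d.\ from $Q$, independently of $\tilde A$. Let $V_j$
be the span of $\bar x,u^1,\ldots,u^{j-1}$, which has dimension at most $k$.
Call $u^j$ {\em regular} if
\[
\|\proj_{V_j}(u^j-\bar x)\|^2\leq16b^2k
\qquad\text{and}\qquad
\left|\|u^j-\bar x\|^2/n-v\right|\leq C\sqrt{k/n}.
\]
For a fixed subspace $V$ of dimension at most $k$, $u\sim Q$, and an
independent standard Gaussian vector $g$, Hoeffding's lemma gives
\[
\E\exp\left(\frac{\|\proj_V(u-\bar x)\|^2}{4b^2}\right)
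=\E\exp\left(\frac{\langle\proj_Vg,u-\bar x\rangle}{\sqrt2\,b}\right)
\leq\E\exp\left(\frac{\|\proj_Vg\|^2}4\right)\leq2^{k/2}.
\]
So, given the earlier samples, the first condition fails with probability at
most $2^{k/2}e^{-4k}\leq e^{-k}/4$. By Hoeffding's inequality, the second also
fails with probability at most $e^{-k}/4$.

Let $F$ be the event that $\tilde A$ is bad and that, for every $j$, $u^j$ is
regular and $\tilde Au^j\in E$. Conditioning on $\tilde A$ and drawing the
samples one at a time,
\begin{equation}
\Prob(F)\geq(e^{-k}/2)^k\,\Prob(\tilde A\text{ is bad})
\geq e^{-2k^2}\,\Prob(\tilde A\text{ is bad}).
\label{eq:Flower}
\end{equation}

Now fix a regular sequence instead, and reveal
$\tilde A\bar x,\tilde Au^1,\ldots,\tilde Au^k$ in order. Given its
predecessors, $\tilde Au^j$ has law $\mc N(m_j,v_j\mathsf I)$, where
\[
m_j=\tilde A\bar x+\tilde A\proj_{V_j}(u^j-\bar x),\qquad
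v_j=\|\proj_{V_j}^\perp(u^j-\bar x)\|^2/n .
\]
Regularity gives $|v_j-v|\leq C\sqrt{k/n}\leq v/2$. The event $F$ implies each
of the events
\[
F_j=\left\{\|m_j-\nu\|\leq C\sqrt k,\quad\|\tilde Au^j-\nu\|\leq C\sqrt n,\quad
\tilde Au^j\in E\right\},
\]
and $F_j$ is determined once $\tilde Au^j$ has been revealed. When
$\|m_j-\nu\|\leq C\sqrt k$ and $\|\zeta-\nu\|\leq C\sqrt n$,
\[
\log\frac{\phi_{v_j}(\zeta-m_j)}{\phi_v(\zeta-\nu)}
=\frac n2\log\frac v{v_j}+\frac{\|\zeta-\nu\|^2}{2v}
-\frac{\|\zeta-m_j\|^2}{2v_j}\leq CK^2\sqrt{kn}.
\]
Hence $F_j$ has conditional probability at most
$\exp(CK^2\sqrt{kn}-\theta n)$ given its predecessors, and
\[
\Prob(F)\leq\exp\left\{-kn\left(\theta-CK^2\sqrt{k/n}\right)\right\}.
\]
Comparing with~\eqref{eq:Flower} and using $2k^2\leq2kn\sqrt{k/n}$ proves the
lemma.
\end{proof}

\end{document}
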